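# Policy Optimization for Markovian Jump Linear Quadratic Control with Imperfect Mode Observation: A Rank-One Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient methods find the optimal state feedback for a Markovian jump linear system (MJLS) when the mode is measured exactly. We determine which imperfect mode measurements preserve this guarantee. A mode sensor splits the transition matrix into nonnegative matrices, one for each output symbol. This model includes unobserved modes, clusters, noisy detectors, lost packets and a one-step delay. For every irreducible, non-deterministic chain and every such sensor, exactly one of two things happens. If all the matrices have rank one, then for every stabilizable plant the stabilizing gains form a contractible set and gradient methods converge globally at a linear rate. Otherwise, every finite simplicial complex occurs as a retract of the stabilizing set, there can be exponentially many arbitrarily poor local minima, and stabilizability is complete for the existential theory of the reals. In this case it is also NP-hard to approximate the optimal cost within any constant factor, even from a given stabilizing gain. These conclusions hold with the chain and the sensor fixed, the full state measured, and the gains unconstrained.

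## I. Introduction

The linear quadratic regulator is the basic example of a non-convex control problem that local search solves globally [2], [3]. Jansch-Porto, Hu and Dullerud [1] extended this result to MJLS. They proved that gradient descent, the Gauss-Newton method and the natural policy gradient method converge linearly from any mean-square stabilizing gain. Their controller, like the classical one [4], knows the current mode exactly.

In applications the mode is often a fault or a network condition, and it is seen only through a sensor. Designing gains that depend on the sensor output is a long-standing problem. Synthesis methods, mostly based on sufficient linear matrix inequalities (LMIs), exist for clusters, detectors and hidden Markov observations [5]–[8]. Iterative methods have been applied when the mode is unobserved [9], [10]. Exact solutions are known in special cases, including perfect observation, Bernoulli-type jumps [6], [11], and a one-step delay [12]. To our knowledge, it has not been determined which sensors admit an exact theory, or which ones keep policy optimization globally convergent.

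In this paper we answer both questions with one rank condition. Let $M^a_{ij}$ be the probability that the chain moves from $i$ to $j$ while the sensor reports $a$. If every $M^a$ has rank one, the theory of [1] carries over. Our main contribution is the converse. If a single $M^a$ has rank two or more, then any system of quadratic equations can be encoded in the stabilizing set. Stabilizability is then complete for the existential theory of the reals ($\exists\mathbb R$), and in particular NP-hard. Two correlated modes and an arbitrarily small probability of misreading them are enough.

The closest hardness results concern constrained gains [13] and static output feedback. The latter was recently shown to be NP-hard [14], [15] and $\exists\mathbb R$-complete [16]. Stabilizing sets with exponentially many components are known for decentralized gains [17]. In those problems the designer of the hard instance can restrict the gain matrix. Here the gain is unrestricted, and we cannot choose the chain or the sensor. The main difficulty is that the controller can use the plant to probe and remember the mode, a form of signaling in the sense of Witsenhausen [21]. We rule this out by a masking construction and a dimension count.

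We borrow the idea of synchronizing markers from coding theory [20], and we use the theorem of Mnëv and Shor [18], [19] as the source of hardness. Our proofs for the rank-one case adapt those of [1].

## II. Background and Problem Formulation

### A. Notation

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_\infty$ for the maximum norm, and $|Z|_1$ for the sum of the absolute entries of a matrix. Inequalities between tuples of symmetric matrices hold componentwise. For a random sequence $f=(f_t)_{t\ge0}$, set
$$\|f\|^2=\sum_{t\ge0}\mathbb E|f_t|^2 .$$

The modes form a set $\Omega=\{1,\dots,N_s\}$, with transition matrix $\mathcal P=(p_{ij})$. A word $c=c_1\cdots c_l$ over $\Omega$ has length $|c|=l$ and weight $p(c)=p_{c_1c_2}\cdots p_{c_{l-1}c_l}$. It is *admissible* if $p(c)>0$. We write $[c]_t$ for the indicator that the history $\omega(0)\cdots\omega(t-1)$ ends with $c$. For the empty word this indicator is $1$.

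### B. Markovian Jump Linear Systems with a Mode Sensor

A *plant* is a family $(A_j,B_j)_{j\in\Omega}$ of any dimensions, with dynamics
$$x_{t+1}=A_{\omega(t)}x_t+B_{\omega(t)}u_t. \tag{1}$$
A *sensor* is a finite family $(M^a)_{a\in\mathcal Y}$ of nonzero nonnegative matrices with $\sum_aM^a=\mathcal P$. Let $\mathcal F_t$ be generated by $x_0$ and by all modes and sensor outputs before time $t$, including an initial mode $\omega(-1)$. The mode and the output $y(t)$ satisfy
$$\mathbb P\big(\omega(t)=j,\ y(t)=a\mid\mathcal F_t\big)=M^a_{\omega(t-1),j}. \tag{2}$$
The controller is
$$u_t=-K_{y(t)}x_t. \tag{3}$$
In the setting of [1], $M^a$ keeps column $a$ of $\mathcal P$ and is zero elsewhere. Section V gives other examples.

**Assumption 1.** The matrix $\mathcal P$ is irreducible and is not a permutation matrix.

This holds for every ergodic chain with at least two modes. We assume it throughout.

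### C. Problem Setup

The *cost data* are matrices $Q_j\succ0$ and $R_j\succ0$, a strictly positive law $\pi$ for $\omega(-1)$, and $\Sigma_0=\mathbb E[x_0x_0^T]\succ0$. The state $x_0$ is independent of $\omega(-1)$. Let $\mathbb K$ be the set of gains $K=(K_a)$ for which $\|x\|<\infty$ from every initial state and mode.

**Problem: Policy Optimization with a Mode Sensor.** Subject to (1)–(3) and $K\in\mathbb K$, minimize
$$C(K)=\mathbb E\sum_{t\ge0}\big(x_t^TQ_{\omega(t)}x_t+u_t^TR_{\omega(t)}u_t\big).$$

Put $\Gamma_{ja}=A_j-B_jK_a$. The second moments $\mathbb E[x_tx_t^T\mathbf 1_{\omega(t-1)=i}]$ evolve under the operator
$$\mathcal T_K(X)_j=\sum_{i,a}M^a_{ij}\,\Gamma_{ja}X_i\Gamma_{ja}^T ,$$
which preserves positive semidefiniteness. As in [4, Ch. 3], $K\in\mathbb K$ if and only if $\mathcal T_K$ has spectral radius less than one. This holds if and only if some $Y\succ0$ satisfies $Y\succ\mathcal T_K(Y)$, and the same test applies to the adjoint $\mathcal T_K^*$. In particular, $\mathbb K$ is open and $C$ is smooth on it.

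**Lemma 1.** *The sublevel sets of $C$ are compact. Hence every nonempty subset of $\mathbb K$ that is both open and closed in $\mathbb K$ contains a local minimizer of $C$.*

*Proof.* We have $C(K)=\sum_i\pi_i\operatorname{tr}(Y_i\Sigma_0)$, where
$$Y=\mathcal T_K^*(Y)+S^K,\qquad S^K_i=\sum_{a,j}M^a_{ij}(Q_j+K_a^TR_jK_a).$$
A bound on $C$ bounds $Y$. It then bounds $K$, because $Y\succeq S^K$ and every $M^a$ is nonzero. Any limit of such pairs $(K,Y)$ satisfies the same equation with $Y\succeq S^K\succ0$, so the limiting gain lies in $\mathbb K$. This proves compactness. For the second claim, minimize $C$ over the subset. ∎

## III. Optimization Landscape and Cost Properties

### A. Rank-One Sensors

Call a sensor *rank-one* if every $M^a$ has rank one. Then $M^a_{ij}=q_{ia}\hat q_{aj}$ for two stochastic matrices $q$ and $\hat q$. Given $\mathcal F_t$ and $y(t)=a$, the pair $(\omega(t),y(t+1))$ equals $(j,a')$ with probability $\hat q_{aj}q_{ja'}$. Thus the cost-to-go of $K\in\mathbb K$ has the form $x_t^TP^K_{y(t)}x_t$.

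Define $\mathcal E_j=\sum_{a}q_{ja}P^K_a$ and
$$\Psi_a=\sum_j\hat q_{aj}(R_j+B_j^T\mathcal E_jB_j),\qquad L_a=\Psi_aK_a-\sum_j\hat q_{aj}B_j^T\mathcal E_jA_j .$$
Also define
$$X^K_a=\sum_t\mathbb E[x_tx_t^T\mathbf 1_{y(t)=a}],\qquad \mu=\lambda_{\min}(\Sigma_0)\min_a\mathbb P(y(0)=a),\qquad \underline R=\min_j\lambda_{\min}(R_j).$$
Then $\mu>0$, $X_a^K\succeq\mu I$ and $\Psi_a\succeq\underline RI$.

**Lemma 2.** *Suppose that the sensor is rank-one.*

1. *The set $\mathbb K$ is the image, under $K_a=G_aY_a^{-1}$, of the solutions of*
$$Y\succ0,\qquad Y_{a'}\succ\sum_{a,j}\hat q_{aj}q_{ja'}(A_jY_a-B_jG_a)Y_a^{-1}(A_jY_a-B_jG_a)^T\quad(a'\in\mathcal Y). \tag{4}$$
*These conditions are equivalent to an LMI. If $\mathbb K$ is nonempty, it is contractible.*

2. *If $\mathbb K\ne\emptyset$, then $C$ has exactly one stationary point $K^*$, which is the global minimizer. With $\bar X=\max_a\lambda_{\max}(X_a^{K^*})$, every $K\in\mathbb K$ satisfies*
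$$C(K)-C(K^*)\le\bar X\sum_a\operatorname{tr}(L_a^T\Psi_a^{-1}L_a)\le\frac{\bar X}{4\mu^2\underline R}\,\|\nabla C(K)\|_F^2. \tag{5}$$

*Proof.* The operator $\mathcal T_K$ is the composition of the two maps
$$X\mapsto\Big(\sum_iq_{ia}X_i\Big)_a,\qquad Y\mapsto\Big(\sum_a\hat q_{aj}\Gamma_{ja}Y_a\Gamma_{ja}^T\Big)_j .$$
Their composition $\tilde{\mathcal T}_K$ in the opposite order has the same spectral radius. Its Lyapunov inequality is (4), which becomes an LMI after a Schur complement. Taking $Y=\sum_t\tilde{\mathcal T}_K^t(I)$ and $G_a=K_aY_a$ gives a continuous right inverse of $(Y,G)\mapsto K$. So $\mathbb K$ is homeomorphic to a retract of a convex set. This proves Statement 1.

Fix $K\in\mathbb K$, and apply $K'=K+E$ for one step from a state $x$ with output $a$. The expected stage cost plus the expected cost-to-go of $K$ exceeds $x^TP^K_ax$ by
$$x^T(2E_a^TL_a+E_a^T\Psi_aE_a)x. \tag{6}$$
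If $K'\in\mathbb K$, summing along its trajectories gives
$$C(K')-C(K)=\sum_a\operatorname{tr}\big[X_a^{K'}(2E_a^TL_a+E_a^T\Psi_aE_a)\big]. \tag{7}$$
Hence $\nabla_aC(K)=2L_aX_a^K$. A minimizer exists by Lemma 1. At any stationary point $L=0$, and (7) shows that this point is the unique minimizer. Completing the square in (7) with $K'=K^*$ gives (5). ∎

### B. Sensors of Higher Rank

Now suppose that some $M^{a^*}$ has rank at least two.

By Assumption 1, some mode $o$ has two distinct successors. Following each of them back to $o$ gives two distinct *loops* $\alpha$ and $\beta$. These are words that start with $o$, contain no other $o$, and make $\alpha o$ and $\beta o$ admissible. Let $o'$ be the last letter of $\alpha$, so that $p_{o'o}>0$.

Choose two linearly independent rows of $M^{a^*}$, and admissible words leading from $o$ to their indices. This gives the following property.

**(S)** *There are admissible words $\gamma_0,\gamma_1$ that start with $o$ and end in different letters. Whenever $[\gamma_b]_t=1$, the conditional law of $(\omega(t),y(t))$ given $\mathcal F_t$ is a fixed law $M_b(j,a)$. The vectors $M_0(\cdot,a^*)$ and $M_1(\cdot,a^*)$ are linearly independent.*

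The construction below uses the sensor only through (S).

For each mode $j$, let $\gamma'_jo$ be a shortest admissible word from $j$ to $o$, with $\gamma'_o$ empty. Put $\chi_j=p(\gamma'_jo)>0$. For $\sigma\in\{0,1\}^\Omega$, define
$$\bar\sigma_b(a)=\frac{\sum_jM_b(j,a)\chi_j\sigma_j}{\sum_jM_b(j,a)\chi_j}, \tag{8}$$
with $0/0=0$. By (S), the two vectors $(M_b(j,a^*)\chi_j)_j$ differ after normalization. Fix $\sigma$ to be the indicator of a mode where they differ. Then
$$\Delta:=\bar\sigma_1(a^*)-\bar\sigma_0(a^*)\ne0 .$$
Everything chosen so far depends only on the sensor.

**The equations to be encoded.** Let $\mathcal G$ be a nonempty finite set of polynomials of degree at most two on $\mathbb R^n$, and let $0<\varepsilon\le1/2$. Let $V$ be the common zero set of $\mathcal G$, and put
$$V_\varepsilon=\{k:\ \text{some }\bar k\text{ has }|k-\bar k|_\infty\le\varepsilon\text{ and }|f(\bar k)|\le\varepsilon\text{ for all }f\in\mathcal G\}.$$
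Write $\hat k=(1,k)$, and let $e_0,\dots,e_n$ be the standard basis of $\mathbb R^{n+1}$. Express $f(k)=\hat k^TZ_f\hat k$ with $Z_f$ symmetric. The set of *tests* is
$$\mathcal Z=\{Z_f:f\in\mathcal G\}\cup\{e_0e_i^T-e_ie_0^T:1\le i\le n\}.$$
For $k\in V$, we have $\hat k^TZ\hat k=0$ for every test $Z$.

We will build a plant with continuous maps $V\to\mathbb K\to V_\varepsilon$ whose composition is the inclusion. The plant circulates energy through one scalar state. Stability forces one group of inputs to track a target that depends on whether the history ends with $\gamma_0$ or $\gamma_1$. The controller must read this information from coordinates that also carry test signals. It can remove those signals only by solving the equations.

**Words.** Set
$$\ell=2|\beta|+\max_b|\gamma_b|,\qquad m=(n+1)\ell|\alpha|+1,\qquad S=m(2+|\mathcal Z|+N_s\ell).$$
To each pair $(r,j)\in\{1,\dots,m\}\times\Omega$, assign a different integer $s\in\{1,\dots,S\}$ and the *return word*
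$$d^{r,j}=\gamma'_j\,\alpha^{\ell+s}\beta\,\alpha^{S+1-s}.$$
This word starts with $j$ and ends with $o'$. Its weight is $\varpi\chi_j$, where $\varpi>0$ does not depend on $(r,j)$.

Next introduce $S$ *forward lines*, each with a tail $\gamma_0$ or $\gamma_1$. For every $r\le m$ there are:

- two *signal lines* $(r,0)$ and $(r,1)$, with tails $\gamma_0$ and $\gamma_1$;
- a *test line* $(r,Z)$ for each $Z\in\mathcal Z$, with tail $\gamma_1$;
- a *masking line* $(r,j,l)$ for each $j\in\Omega$ and $1\le l\le\ell$, with a tail whose last letter differs from the $l$-th letter of $d^{r,j}$.

The last choice is possible because the two tails end differently. Number the lines $s=1,\dots,S$. If line $s$ has tail $\gamma_{b(s)}$, its *forward word* is
$$c_s=\alpha^{\ell}\beta^{s}\alpha\,\beta^{S+2-s}\gamma_{b(s)} .$$
All these words are admissible. The following lemma is proved in the appendix.

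**Lemma 3.** *The words have the following properties.*

1. *No forward word is a prefix of another. If $[c_s]_t=[c]_t=1$ and $c$ is a proper prefix of a forward word, then $c$ is a prefix of $\alpha^\ell$.*
2. *If $[c_s]_t=[c_{s'}]_{t'}=1$ and $|t-t'|\le\ell$, then $s=s'$ and $t=t'$.*
3. *The last $\ell$ letters of a forward word never occur consecutively in a return word.*
4. *After the first $\ell$ letters of each return word are deleted, a history can end with at most one of the resulting words.*

**The plant.** The input is $u_t=(v_t,z_t)\in\mathbb R^n\times\mathbb R^m$. The state consists of a scalar $w$ and three groups of registers. Two positive parameters, $\delta$ and $\theta$, are fixed below. Put
$$\kappa_t=\mathbf 1_{\omega(t)=o}\,(w_t,v_t)\in\mathbb R^{n+1}.$$

*Forward registers.* Each nonempty proper prefix $c$ of a forward word has a register $x^c\in\mathbb R^{n+1}$, with
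$$x^o_{t+1}=\kappa_t,\qquad x^{cj}_{t+1}=\mathbf 1_{\omega(t)=j}\,x^c_t .$$
If $c_s=cj$, the *delivery* of line $s$ is $\lambda^s_{t+1}=\mathbf 1_{\omega(t)=j}\,x^c_t$. Deliveries are abbreviations and are not state coordinates.

*Receivers.* For each $r\le m$ there are registers $\nu^r\in\mathbb R$ and $\xi^r\in\mathbb R^{n+1}$, with
$$\nu^r_{t+1}=e_0^T(\lambda^{r,0}_{t+1}+\lambda^{r,1}_{t+1}),\qquad \xi^r_{t+1}=e_0e_0^T\lambda^{r,1}_{t+1}+\sum_{Z\in\mathcal Z}Z\lambda^{r,Z}_{t+1}. \tag{9}$$

*Return registers.* For each $(r,j)$, write $d=d^{r,j}$ and put $\zeta_t^{r,j,0}=\delta(z^r_t-\sigma_j\nu^r_t)$. For $1\le l\le|d|$, set
$$\zeta^{r,j,l}_{t+1}=\mathbf 1_{\omega(t)=d_l}\,\zeta^{r,j,l-1}_t+e_0^T\lambda^{r,j,l}_{t+1},$$
omitting the last term when $l>\ell$. The scalars with $1\le l<|d|$ are state coordinates. The loop is closed by
$$w_{t+1}=\theta\sum_{r,j}\zeta_{t+1}^{r,j,|d^{r,j}|}.$$

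Every update is linear in $(x_t,u_t)$, with coefficients that depend only on $\omega(t)$. Thus these equations define a plant of the form (1).

The *standard response* starts from $\omega(-1)=o'$ and the state $\bar x$ in which $w=1$ and all other coordinates vanish. Unless stated otherwise, signals and norms refer to this response. In it, $w_t\neq0$ implies $\omega(t-1)=o'$. Therefore
$$W^2:=\|e_0^T\kappa\|^2=p_{o'o}\|w\|^2\ge p_{o'o}.$$
Unrolling the forward registers and using the Markov property gives, for every vector $h$,
$$\lambda^s_t=[c_s]_t\,\kappa_{t-|c_s|},\qquad \|h^T\lambda^s\|^2=p(c_s)\|h^T\kappa\|^2. \tag{10}$$
Unrolling the return registers gives
$$\zeta^{r,j,l}_t=\delta U_t^{r,j,l}+\sum_{l'=1}^{\min(l,\ell)}[d_{l'+1}\cdots d_l]_t\;e_0^T\lambda^{r,j,l'}_{t-l+l'}, \tag{11}$$
where
$$U_t^{r,j,l}=[d_1\cdots d_l]_t\,(z^r_{t-l}-\sigma_j\nu^r_{t-l}).$$
Finally, define the *target* $z^*_t\in\mathbb R^m$ by
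$$z_t^{*r}=\bar\sigma_0(y(t))\,e_0^T\lambda_t^{r,0}+\bar\sigma_1(y(t))\,e_0^T\lambda_t^{r,1}.$$

**Lemma 4 (Energy balance).** *There is an explicit constant $c_*\ge0$, independent of $K$ and $\theta$, such that every gain satisfies the following identity in $[0,\infty]$:*
$$\|w\|^2=1+\theta^2\Big(c_*\|w\|^2+\delta^2\varpi\sum_t\mathbb E\big[\chi_{\omega(t)}|z_t-z^*_t|^2\big]\Big). \tag{12}$$
*If $z=z^*$ and $\theta^2c_*<1$, then $\|w\|<\infty$.*

*Proof.* Take $l=|d|$ in (11). The terms are supported on disjoint events. Indeed, the masking term with index $l'$ requires a letter different from $d_{l'}$ at that position. The input term and all masking terms with smaller index require the letter $d_{l'}$ there. By Lemma 3(4), different pairs $(r,j)$ also contribute on disjoint events. So the energies of all terms add.

The masking line $s=(r,j,l')$ contributes $p(c_sd_{l'+1}\cdots d_{|d|})W^2$. The input terms together contribute
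$$\delta^2\varpi\sum_t\mathbb E\big[\chi_{\omega(t)}|z_t-\sigma_{\omega(t)}\nu_t|^2\big].$$
By (S) and (8),
$$\mathbb E\big[\chi_{\omega(t)}(z_t^*-\sigma_{\omega(t)}\nu_t)\mid\mathcal F_t,\,y(t)\big]=0 .$$
Since $z_t-z_t^*$ is determined by $\mathcal F_t$ and $y(t)$, it follows that
$$\mathbb E\big[\chi_{\omega(t)}|z_t-\sigma_{\omega(t)}\nu_t|^2\big]=\mathbb E\big[\chi_{\omega(t)}|z_t-z_t^*|^2\big]+\mathbb E\big[\chi_{\omega(t)}|z_t^*-\sigma_{\omega(t)}\nu_t|^2\big].$$
By (10) and Lemma 3(2), the sum over $t$ of the last term is
$$W^2\sum_{r,b}p(c_{(r,b)})\sum_{j,a}M_b(j,a)\chi_j(\bar\sigma_b(a)-\sigma_j)^2 .$$
Collecting the multiples of $W^2=p_{o'o}\|w\|^2$ defines $c_*$ and proves (12).

If $z=z^*$, the same calculation at a fixed time $t\ge1$ expresses $\mathbb Ew_t^2$ as a convolution of earlier values. The coefficients are nonnegative and have total $\theta^2c_*$. Every partial sum of $\mathbb Ew_t^2$ is therefore at most $(1-\theta^2c_*)^{-1}$. ∎

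**Parameters.** Define $\tau_s\in(0,1]$ by $\tau_s^2=p(c_s)\sum_jM_{b(s)}(j,a^*)$. Put $\tau=\min_s\tau_s^2$, so that $\tau\le\tau_s$ for all $s$. Set
$$\delta=\frac{\tau}{4\ell},\qquad\varepsilon_1=\frac{\varepsilon}{1+\max_f|Z_f|_1},\qquad\varepsilon_2=\frac{\tau|\Delta|\varepsilon_1}{4m}.$$
Then choose a rational $\theta>0$ with
$$0<\theta^{-2}-c_*\le\varepsilon_2^2\,\delta^2\varpi\,p_{o'o}\min_j\chi_j. \tag{13}$$

For a fixed rational sensor, the plant can be computed in polynomial time from rational $\mathcal G$ and $\varepsilon$. There are polynomially many words, each of polynomial length. Their weights and $c_*$ have polynomial bit length, and $\theta$ can be found by bisection.

For $k\in\mathbb R^n$, let $\iota(k)$ be the gain
$$v_t=kw_t,\qquad z_t^r=\bar\sigma_0(y(t))\,\nu^r_t+\big(\bar\sigma_1(y(t))-\bar\sigma_0(y(t))\big)\hat k^T\xi^r_t .$$

**Lemma 5.** *If $k\in V$, then $\iota(k)\in\mathbb K$.*

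*Proof.* In the standard response, every delivery is a multiple of $\hat k$. Since $\hat k^TZ\hat k=0$ for all tests, (9) gives $\hat k^T\xi_t^r=e_0^T\lambda_t^{r,1}$. Hence $z=z^*$, and Lemma 4 and (13) give $\|w\|<\infty$.

Under $\iota(k)$, every cycle of dependencies among the state coordinates passes through $w$. So the state in the standard response is a bounded linear function of a fixed number of recent values of $w$. It therefore has finite norm.

Now take any initial state and mode. If $\theta$ is replaced by zero, the trajectory vanishes after a fixed number of steps. By variation of constants, the true trajectory is this transient plus finitely many shifted standard responses. The response starting at time $t\ge1$ has a bounded $\mathcal F_t$-measurable coefficient, which vanishes unless $\omega(t-1)=o'$. Each summand has finite norm, so $\|x\|<\infty$. ∎

The next lemma is the central step. It applies to every stabilizing gain, with no assumption on its structure.

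**Lemma 6.** *There is a continuous map $\Phi:\mathbb K\to V_\varepsilon$ with $\Phi(\iota(k))=k$ for all $k\in V$.*

*Proof.* For $K\in\mathbb K$, define $k=\Phi(K)$ by
$$\hat k=W^{-2}\sum_t\mathbb E\big[\kappa_t\,(e_0^T\kappa_t)\big].$$
The sums are continuous on $\mathbb K$, and $W>0$. Hence $\Phi$ is continuous, and clearly $\Phi(\iota(k))=k$. The Cauchy–Schwarz inequality gives
$$|h^T\hat k|\le\|h^T\kappa\|/W\qquad\text{for every }h. \tag{14}$$
It remains to show that $k\in V_\varepsilon$.

*Step 1: The input tracks the target.* Since $\|w\|<\infty$, equations (12) and (13) give
$$\|z-z^*\|\le\varepsilon_2W. \tag{15}$$
The forward words all start with $o$, and none is a prefix of another. So $\sum_sp(c_s)\le1$, and hence $\|\nu\|\le W$. Since $|\bar\sigma_b(a)-\sigma_j|\le1$ and $\varepsilon_2\le1$, we obtain $\|z-\sigma_\omega\nu\|\le2W$. Let $U_t$ collect the $U_t^{r,j,l}$ with $l\le\ell$. Then
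$$\|U\|\le\sqrt\ell\,\|z-\sigma_\omega\nu\|\le2\ell W. \tag{16}$$

*Step 2: Few registers are nonzero at a delivery.* Suppose that $[c_s]_t=1$. By Lemma 3(2), no other line delivers at time $t$. By Lemma 3(1), a forward register can be nonzero only if its index is a prefix of $\alpha^\ell$. These registers have $m-1$ scalar coordinates in total.

Now consider (11). Every term that requires at least $\ell$ letters of a return word vanishes, by Lemma 3(3). Every masking term delivered between $1$ and $\ell$ steps earlier vanishes, by Lemma 3(2). So $w_t=0$, and all return registers with $l>\ell$ vanish. The return registers with $l\le\ell$ form the vector $J_t+\delta U_t$, where $J_t^{r,j,l}=e_0^T\lambda_t^{r,j,l}$.

Consider the $m$ rows of $K_{a^*}$ that determine $z$. Choose a unit vector $\psi\in\mathbb R^m$ orthogonal to the $m-1$ columns belonging to the forward registers just identified. Put $I_t^s=[c_s]_t\mathbf 1_{y(t)=a^*}$. There are then deterministic coefficients $g_r$, $h_r$ and $\phi$, independent of $s$ and $t$, such that
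$$\psi^Tz_t=\sum_r(g_r\nu_t^r+h_r^T\xi_t^r)+\phi^T(J_t+\delta U_t)\qquad\text{whenever }I_t^s=1. \tag{17}$$
Moreover, (S) and (10) give
$$\|I^sh^T\lambda^s\|=\tau_s\|h^T\kappa\|\qquad\text{for every }h. \tag{18}$$

*Step 3: The return registers contribute little.* When a masking line delivers, $\nu_t$, $\xi_t$ and $z_t^*$ vanish. The vector $J_t$ is then supported on the coordinate of that line. Restrict (17) to the disjoint union of these events. By (15), (16) and (18),
$$\tau|\phi|W\le\varepsilon_2W+2\ell\delta|\phi|W .$$
Since $2\ell\delta=\tau/2$, we get $|\phi|\le2\varepsilon_2/\tau$. Consequently
$$\|\delta\phi^TU\|\le\varepsilon_2W. \tag{19}$$

*Step 4: One receiver passes the tests.* Choose $r$ with $|\psi_r|\ge1/m$, and put
$$\varepsilon_3=\frac{2\varepsilon_2}{\tau}=\frac{|\Delta|\varepsilon_1}{2m}\le\frac{|\Delta|}{4m}.$$
When a signal or test line delivers, $J_t=0$. Apply (15) and (17)–(19) to the lines $(r,0)$, $(r,1)$ and $(r,Z)$ in turn. This gives
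$$|g_r-\psi_r\bar\sigma_0(a^*)|\le\varepsilon_3,\qquad|g_r+e_0^Th_r-\psi_r\bar\sigma_1(a^*)|\le\varepsilon_3,\qquad\|h_r^TZ\kappa\|\le\varepsilon_3W .$$
The first two inequalities imply
$$|e_0^Th_r|\ge\frac{|\Delta|}{m}-2\varepsilon_3\ge\frac{|\Delta|}{2m}.$$
Write $\hat h=h_r/(e_0^Th_r)=(1,h)$. The third inequality and (14) yield
$$|\hat h^TZ\hat k|\le\varepsilon_1\qquad\text{for all }Z\in\mathcal Z .$$

The antisymmetric tests give $|h-k|_\infty\le\varepsilon_1$. Let $\bar k=(h+k)/2$. For $f\in\mathcal G$, polarization gives
$$|f(\bar k)|=\Big|\hat h^TZ_f\hat k+\tfrac14(\hat h-\hat k)^TZ_f(\hat h-\hat k)\Big|\le\varepsilon_1+\tfrac14\varepsilon_1^2|Z_f|_1\le\varepsilon .$$
Hence $k\in V_\varepsilon$. ∎

This proof needs no bound on the size of $K$ or $k$, which is what allows the $\exists\mathbb R$-hardness result below. We also need cost data that distinguish between solutions.

**Lemma 7.** *Let $\mathcal I\subseteq\{1,\dots,n\}$ and $\Lambda\ge1$. There are explicit cost data such that*
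$$C(K)\ge\frac{\Lambda p_{o'o}}{N_s}\sum_{i\in\mathcal I}(\Phi_i(K)-1)^2\qquad(K\in\mathbb K).$$
*If $k\in V$ and $k_i=1$ for all $i\in\mathcal I$, then $C(\iota(k))\le C_1(\iota(k))+2n$. Here $C_1$ is the cost for $Q_j=I$, $R_j=I$, $\Sigma_0=2I$ and uniform $\pi$, so it does not depend on $\Lambda$.*

*Proof.* Define $Q'$ by $x^TQ'x=\sum_{i\in\mathcal I}((e_i-e_0)^Tx^o)^2$. Take $\pi$ uniform and
$$Q_j=I+\Lambda Q',\qquad R_j=I,\qquad\Sigma_0=\bar x\bar x^T+\Lambda^{-1}I .$$
The standard response contributes at least $(\Lambda/N_s)\sum_{i\in\mathcal I}\|(e_i-e_0)^T\kappa\|^2$ to the cost. The lower bound follows from (14).

Under $\iota(k)$, we have $x_t^TQ'x_t=0$ for all $t\ge1$ and every initial state. At time zero the additional cost is $\Lambda\operatorname{tr}(Q'\Sigma_0)=2|\mathcal I|$. Since $\Sigma_0\preceq2I$, the upper bound follows. ∎

### C. The Landscape Dichotomy

**Theorem 1.** *Fix a sensor satisfying Assumption 1.*

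1. *Suppose that it is rank-one. For every plant with $\mathbb K\neq\emptyset$ and all cost data, $\mathbb K$ is contractible and $C$ is gradient dominated, with a unique stationary point.*

2. *Suppose that it is not rank-one.*

   *(a) Every finite simplicial complex is homeomorphic to a retract of $\mathbb K$ for some plant.*

   *(b) For every $n\ge1$ and $\Theta>1$, there are a plant of dimension polynomial in $n$ and cost data with at least $2^n-1$ local minimizers of cost greater than $\Theta\min_{\mathbb K}C$. These minimizers lie in different components of $\mathbb K$.*

*Proof.* Statement 1 is Lemma 2.

For 2(a), barycentric subdivision lets us assume that the complex is the clique complex of a graph on $n$ vertices. Realize it as a subcomplex $\mathcal S$ of the standard simplex in $\mathbb R^n$. Let $\mathcal G$ consist of $\sum_ik_i^2-1$ and the products $k_ik_{i'}$ for distinct nonadjacent vertices. Coordinatewise squaring maps $V$ onto $\mathcal S$, and the coordinatewise square root is a continuous right inverse.

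The polyhedron $\mathcal S$ is a retract of a neighborhood in $\mathbb R^n$. The sets $V_\varepsilon$ are uniformly bounded and shrink to $V$ as $\varepsilon\to0$. So for small $\varepsilon$, squaring maps $V_\varepsilon$ into that neighborhood. Composing $\Phi$, squaring and the retraction gives a continuous map $\mathbb K\to\mathcal S$. By Lemmas 5 and 6, it is a left inverse of $s\mapsto\iota(\sqrt s)$. This proves 2(a).

For 2(b), take $\mathcal G=\{k_i^2-k_i:1\le i\le n\}$ and $\varepsilon=1/10$. Then $V=\{0,1\}^n$, and every point of $V_\varepsilon$ is within $3/10$ of $V$ in the maximum norm. Rounding $\Phi$ partitions $\mathbb K$ into $2^n$ sets that are open and closed in $\mathbb K$. Each is nonempty by Lemmas 5 and 6, and contains a local minimizer by Lemma 1.

Apply Lemma 7 with $\mathcal I=\{1,\dots,n\}$. As $\Lambda\to\infty$, the global minimum stays bounded. On every part except the one belonging to $(1,\dots,1)$, the cost is at least $\Lambda p_{o'o}/(4N_s)$. A sufficiently large $\Lambda$ proves the claim. ∎

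## IV. Algorithms, Convergence, and Complexity

### A. Gradient-Based Methods for Rank-One Sensors

The three methods of [1] have the updates
$$K'=K-\eta\nabla C(K),\qquad K'_a=K_a-2\eta\Psi_a^{-1}L_a,\qquad K'_a=K_a-2\eta L_a .$$
These are gradient descent, Gauss-Newton and natural policy gradient, respectively. Given $K^0\in\mathbb K$, let $\bar H$ and $\bar\Psi$ bound the operator norms of $\nabla^2C$ and of all $\Psi_a$ on the compact set $\{C\le C(K^0)\}$.

**Theorem 2.** *Suppose that the sensor is rank-one. Choose a positive step size with $\eta\le1/\bar H$, $\eta\le1/2$ or $\eta\le1/(2\bar\Psi)$, respectively. Then all iterates remain in $\mathbb K$. At each step, $C(K)-C(K^*)$ is multiplied by at most*
$$1-\frac{2\eta\mu^2\underline R}{\bar X},\qquad1-\frac{2\eta\mu}{\bar X},\qquad1-\frac{2\eta\mu\underline R}{\bar X},$$
*respectively.*

*Proof.* For gradient descent, suppose that $\nabla C(K)\ne0$. While the segment $K-s\nabla C(K)$, $0<s\le\eta$, stays in the initial sublevel set, Taylor's theorem gives a decrease of at least $(s/2)\|\nabla C(K)\|_F^2$. This strict decrease and Lemma 1 prevent the segment from leaving that set. Now apply (5).

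The other two updates have the form $K'_a-K_a=-H_aL_a$ with $0\prec H_a\preceq\Psi_a^{-1}$. Expression (6) is then at most $-x^TL_a^TH_aL_ax\le0$. Summing over time bounds every finite-horizon cost of $K'$ by the cost of $K$, so $K'\in\mathbb K$. Equation (7) gives
$$C(K')\le C(K)-\mu\sum_a\operatorname{tr}(L_a^TH_aL_a).$$
For Gauss-Newton, $H_a=2\eta\Psi_a^{-1}$. For natural policy gradient, $H_a\succeq2\eta\underline R\Psi_a^{-1}$. Both rates follow from (5). ∎

### B. Complexity for All Other Sensors

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to real solvability of polynomial equations and inequalities with integer coefficients. It contains NP. We use the following known result on simple order types.

**Proposition 1 ([18], [19]).** *Given a sign $s_{ijl}\in\{-1,1\}$ for every triple $i<j<l$ in $\{1,\dots,N\}$, it is $\exists\mathbb R$-complete to decide whether there are points $X_1,\dots,X_N\in\mathbb R^2$ with*
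$$s_{ijl}\det(X_j-X_i,\ X_l-X_i)>0\qquad\text{for all }i<j<l .$$

**Theorem 3.** *Fix a rational sensor satisfying Assumption 1, and let the input be a rational plant. If the sensor is rank-one, then $\mathbb K\neq\emptyset$ is equivalent to feasibility of an LMI of polynomial size. Otherwise the following hold.*

1. *Deciding whether $\mathbb K\ne\emptyset$ is $\exists\mathbb R$-complete.*
2. *For every constant $\Theta>1$, it is NP-hard to approximate $\min_{\mathbb K}C$ within a factor $\Theta$. This remains true when a rational gain $K^0\in\mathbb K$ is supplied with the plant and the rational cost data.*

*Proof.* The rank-one case is Lemma 2(1).

Membership in $\exists\mathbb R$ follows from the Lyapunov test. After scaling $Y$, each block of $Y$ and of $Y-\mathcal T_K(Y)$ can be written as $I+GG^T$ for its own matrix $G$. This is a system of polynomial equations of polynomial size.

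For hardness, note that the inequalities in Proposition 1 have the form $F_l(X)>0$, with each $F_l$ a homogeneous quadratic. Introduce slack variables $s_l$, and take
$$\mathcal G=\{F_l(X)-s_l^2-1\}_l,\qquad\varepsilon=1/2 .$$
If the inequalities are solvable, scaling $X$ makes every $F_l(X)\ge1$. Then $V\neq\emptyset$, and Lemma 5 gives $\mathbb K\neq\emptyset$. Conversely, if $\mathbb K\ne\emptyset$, Lemma 6 gives a point with $F_l(X)\ge1/2$ for every $l$. The construction takes polynomial time, so Statement 1 follows.

For Statement 2, we reduce from exact cover. This NP-complete problem asks whether $Ex=\mathbf 1$ has a solution $x\in\{0,1\}^{n-1}$, for a given zero-one matrix $E$. Put $k=(x,k_n)$. Let $\mathcal G$ consist of all $k_i^2-k_i$ and the entries of $Ex-k_n\mathbf 1$, and take $\varepsilon=1/(10n)$. Since $0\in V$, we can supply $K^0=\iota(0)$. Use the cost data of Lemma 7 with $\mathcal I=\{n\}$.

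If an exact cover exists, then $\min C\le C_1(\iota(k))+2n$ for some Boolean $k$. The Lyapunov equations for $C_1(\iota(k))$ form a nonsingular rational linear system of polynomial size. Cramer's rule gives a computable bound $\min C\le\bar C$ of polynomial bit length, independent of $k$ and $\Lambda$.

Suppose that no exact cover exists. Any $\bar k$ with all residuals at most $\varepsilon$ is within $2\varepsilon$ of a Boolean point in the maximum norm. The linear residuals at that point are integers of magnitude at most $(2n+1)\varepsilon<1$, so they vanish. Its last coordinate must therefore be zero. Thus $|\Phi_n(K)|\le3\varepsilon$ on $\mathbb K$, and
$$\min C\ge\frac{\Lambda p_{o'o}}{4N_s}.$$
Choosing $\Lambda>4N_s\Theta^2\bar C/p_{o'o}$ separates the two cases. ∎

Consequently, for a sensor that is not rank-one, the stabilizing sets cannot all be continuous images of convex sets. Moreover, an exact LMI test for stabilizability, constructible in polynomial time, would make LMI feasibility itself $\exists\mathbb R$-hard.

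**Remark 1.** Hardness of stabilization persists for dynamic controllers of any fixed order $n_c$. Suppose that $u_t=-K_{y(t)}x_t-K'_{y(t)}\tilde x_t$, where $\tilde x_t\in\mathbb R^{n_c}$ is the controller state, initialized at zero. Increase $m$ by $n_c$. In Step 2 of Lemma 6, choose $\psi$ orthogonal also to the $n_c$ additional columns. The rest of the proof that stability implies $V_\varepsilon\ne\emptyset$ is unchanged.

## V. Examples

We now apply the rank condition to common observation models. Complexity statements assume rational probabilities.

**No mode observation.** There is one symbol, with $M=\mathcal P$. The sensor is rank-one exactly when all rows of $\mathcal P$ agree, that is, when the modes are i.i.d. For every other chain satisfying Assumption 1, mode-independent stabilization is $\exists\mathbb R$-complete.

**Clusters and detectors.** Suppose that mode $j$ produces symbol $a$ with probability $O_{ja}$. Then $M^a_{ij}=p_{ij}O_{ja}$. The sensor is rank-one exactly when any two modes that can produce the same symbol have proportional columns in $\mathcal P$. If $\mathcal P$ is nonsingular, every symbol must identify the mode. For example,
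$$\mathcal P=\begin{bmatrix}p&1-p\\1-p&p\end{bmatrix},\qquad O=\begin{bmatrix}1-e&e\\e&1-e\end{bmatrix}$$
falls in the hard case for every $p\in(0,1)\setminus\{1/2\}$ and every error probability $e\in(0,1)$.

**Lost mode packets.** Suppose that an exact mode reading is lost independently with probability $e>0$. The loss symbol has matrix $e\mathcal P$. The problem is in the hard case unless the modes are i.i.d.

**The smallest sensor with a global guarantee.** Rank-one sensors are exactly the decompositions of $\mathcal P$ into nonnegative rank-one matrices. By Theorem 1, the least number of symbols that excludes spurious local minima for all plants is therefore the *nonnegative rank* of $\mathcal P$.

**Delays.** If $y(t)=\omega(t-1)$, each $M^a$ has one nonzero row, so the sensor is rank-one. Longer delays lie outside model (2), but the construction still applies. For them, stability is required from every admissible initial mode history.

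**Corollary 1.** *Let $\mathcal P$ be rational and let $y(t)=\omega(t-D)$, with $D\ge2$ fixed. Suppose that two modes with different rows of $\mathcal P$ can be reached from a common mode $a^*$ in exactly $D-1$ steps. Then stabilizability by (3) is $\exists\mathbb R$-complete. This applies for every $D\geq2$ when $\mathcal P$ has positive entries and the modes are not i.i.d.*

*Proof.* Call the two modes $i_0$ and $i_1$. Let $\gamma_b$ lead from $o$ to $a^*$, and then to $i_b$ in $D-1$ steps. Property (S) holds with $M_b(j,a)=p_{i_bj}\mathbf 1_{a=a^*}$, because distinct probability vectors are linearly independent.

The proofs that $V\ne\emptyset$ implies $\mathbb K\ne\emptyset$, and that $\mathbb K\neq\emptyset$ implies $V_\varepsilon\ne\emptyset$, use only (S) and the Markov property of $\omega$. So the reduction in Theorem 3 applies. Membership in $\exists\mathbb R$ follows from the Lyapunov test for the chain of the last $D$ modes. ∎

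## VI. Conclusion and Future Work

We have classified the mode sensors of the form (2) for which policy optimization is globally convergent on every plant. They are the rank-one sensors, whose output makes the current mode conditionally independent of the previous one. Every other sensor admits arbitrarily poor local minima and, for rational probabilities, has an $\exists\mathbb R$-complete stabilization problem.

The hardness results are worst-case statements about linear controllers. The plants we construct have growing dimension and small stability margins, so the results leave room for guarantees on well-conditioned plants. Our classification also does not cover deterministic periodic switching or general sensors with longer memory. Finding the exact boundary in those two settings is a natural next step.

## References

[1] J. P. Jansch-Porto, B. Hu, and G. E. Dullerud, "Policy optimization for Markovian jump linear quadratic control: Gradient-based methods and global convergence," arXiv:2011.11852, 2020.[2] M. Fazel, R. Ge, S. Kakade, and M. Mesbahi, "Global convergence of policy gradient methods for the linear quadratic regulator," *ICML*, 2018.

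[3] B. Hu, K. Zhang, N. Li, M. Mesbahi, M. Fazel, and T. Başar, "Towards a theoretical foundation of policy optimization for learning control policies," arXiv:2210.04810, 2022.

[4] O. L. V. Costa, M. D. Fragoso, and R. P. Marques, *Discrete-Time Markov Jump Linear Systems*. Springer, 2005.

[5] J. B. R. do Val, J. C. Geromel, and A. P. C. Gonçalves, "The $H_2$-control for jump linear systems: Cluster observations of the Markov state," *Automatica*, 2002.

[6] O. L. V. Costa, M. D. Fragoso, and M. G. Todorov, "A detector-based approach for the $H_2$ control of Markov jump linear systems with partial information," *IEEE Trans. Autom. Control*, 2015.

[7] M. Ogura, A. Cetinkaya, T. Hayakawa, and V. M. Preciado, "State feedback control of Markov jump linear systems with hidden-Markov mode observation," arXiv:1508.00232, 2015.

[8] C. A. F. Persiani, R. Padmanabhan, M. Ornik, and M. H. Terra, "Control of Markov jump linear systems with uncertain lumpable cluster observations," arXiv:2610.02573, 2026.

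[9] A. N. Vargas, D. C. Bortolin, E. F. Costa, and J. B. R. do Val, "Gradient-based optimization techniques for the design of static controllers for Markov jump linear systems with unobservable modes," *Int. J. Numer. Model.*, 2015.

[10] M. Dolgov and U. D. Hanebeck, "Static output-feedback control of Markov jump linear systems without mode observation," *IEEE Trans. Autom. Control*, 2017.

[11] A. R. Fioravanti, A. P. C. Gonçalves, and J. C. Geromel, "Optimal $H_2$ and $H_\infty$ mode-independent control for generalized Bernoulli jump systems," *J. Dyn. Syst. Meas. Control*, 2014.

[12] I. Matei, N. C. Martins, and J. S. Baras, "Optimal linear quadratic regulator for Markovian jump linear systems, in the presence of one time-step delayed mode observations," *IFAC World Congress*, 2008.

[13] V. Blondel and J. N. Tsitsiklis, "NP-hardness of some linear control design problems," *SIAM J. Control Optim.*, 1997.

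[14] J. Löfberg, "Static output-feedback stabilization is NP-hard," arXiv:2609.16886, 2026.

[15] A. A. Ahmadi, A. Chaudhry, I. Narang, and Y. Tang, "Complexity of output feedback stabilization," arXiv:2609.20636, 2026.

[16] Z. Liu, "Computational complexity of static output feedback stabilization," arXiv:2610.00390, 2026.

[17] H. Feng and J. Lavaei, "On the exponential number of connected components for the feasible set of optimal decentralized control problems," *American Control Conference*, 2019.

[18] N. E. Mnëv, "The universality theorems on the classification problem of configuration varieties and convex polytopes varieties," *Lecture Notes in Mathematics* 1346, Springer, 1988.

[19] P. W. Shor, "Stretchability of pseudolines is NP-hard," in *Applied Geometry and Discrete Mathematics*, AMS, 1991.

[20] E. N. Gilbert, "Synchronization of binary messages," *IRE Trans. Inf. Theory*, 1960.

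[21] H. S. Witsenhausen, "A counterexample in stochastic optimum control," *SIAM J. Control*, 1968.

## Appendix

### A. Proof of Lemma 3

Cut a word into *segments* immediately before each occurrence of $o$. A concatenation of the loops $\alpha$ and $\beta$ has exactly those loops as its segments. Thus different sequences of loops give different words.

Call $\alpha^\ell o$ the *marker*. An occurrence of the marker requires $\ell$ consecutive segments equal to $\alpha$. In $c_s$, the initial run of such segments has length exactly $\ell$. The middle run has length one, and the tail has fewer than $\ell$ segments. These parts are separated by copies of $\beta$. So the marker occurs in $c_s$ only as a prefix.

The words $\alpha^\ell\beta^s\alpha\beta^{S+2-s}$ are distinct and have equal length. Hence no forward word is a prefix of another.

For the rest of Statement 1, suppose that $c$ is not a prefix of $\alpha^\ell$. Then $c$ and $c_s$ both begin with the marker and contain it only once. One is a suffix of the other, because both end the history at time $t$. They must therefore be equal. This makes $c_s$ a proper prefix of a forward word, a contradiction.

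For Statement 2, the lengths of two forward words differ by less than $\ell$. The two occurrences therefore start at most $2\ell$ positions apart. Since $S\ge2\ell$, every forward word has length at least $\ell|\alpha|+2\ell+1$. So the marker of the later-starting occurrence lies inside the other occurrence. Their starting positions must then coincide. One word is a prefix of the other, which gives $s=s'$ and $t=t'$.

For Statement 3, the last $\ell$ letters of a forward word contain $\beta\beta o$. An occurrence of this word requires two consecutive segments equal to $\beta$. A return word has only one such segment.

For Statement 4, the shortened return word with index $s$ still ends with $\alpha^s\beta\alpha^{S+1-s}$. These suffixes are distinct and have equal length, so a history ends with at most one of them. ∎
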